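\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,times,hyperref}

\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Decoy-free control of the false discovery proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo et al.\ showed how target-decoy competition can control the false discovery proportion (FDP) when $m$ mass spectra are matched against a peptide database. The decoys stand in for the unknown distribution of the incorrect matches, and the decoy-free methods in use either know that distribution or model it parametrically. We show that neither is necessary: the second-best score of each spectrum can replace the decoys. We offer RU-SD, a stepdown procedure that controls the FDP in finite samples from the top two target scores alone, allowing each spectrum its own unknown null distribution. A companion procedure asymptotically matches an oracle's cutoff when the scores are calibrated, and is then more powerful than competition. This happens as soon as the number of discoveries is large compared with $\sqrt m$. No decoy-free procedure can improve on that order, and at $\alpha=0.05$ RU-SD is within 2\% of the best constant. Finally, decoy-free control remains possible with no assumption at all on the correct matches, and we determine the price of that generality.
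\end{abstract}

\section{Introduction}

Ever since the work of Elias and Gygi \cite{elias}, error control in tandem mass spectrometry has relied on decoys. In the spectrum identification (spectrum-ID) problem each of $m$ spectra is scored against its candidate peptides in a \emph{target} database, and the best candidate defines a peptide-spectrum match (PSM). Many PSMs are incorrect, either because the generating peptide is missing from the database or because another candidate outscores it. We wish to report a list of high-scoring PSMs whose false discovery proportion (FDP), $Q$, is small. The obstacle is that the distribution of the incorrect scores is unknown and varies among the spectra.

Target-decoy competition (TDC) gets around this by also searching a database of shuffled or reversed peptides, and counting how often the decoy match beats the target match. If incorrect matches are independent fair draws between the two databases, then TDC controls the false discovery rate (FDR) \cite{he,barber}. Under the same assumption the stepdown procedure FDP-SD of Luo et al.\ \cite{luo} controls the FDP itself, in the sense that $P(Q>\alpha)\le\gamma$, and simultaneous bounds are available as well \cite{kr,ebadi}.

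Decoys come at a cost. They double the search, they make the discoveries depend on an arbitrary shuffle, and they eliminate the correct PSMs that they happen to beat \cite{keich15}. Above all, someone has to construct decoys that behave like incorrect targets. Hence there has been a sustained interest in decoy-free analysis. One approach computes a p-value from a specified null model \cite{kim,coute}. Another fits a parametric model to the best scores \cite{keller}, to the best and second-best scores \cite{peng}, or to lower-ranked scores \cite{madej}. In both cases the inference is only as good as the model of the null.

A related idea arose in record linkage, where each record has at most one true partner. Blakely and Salmond \cite{blakely} noticed that a record with two links must have a false one. They estimated the proportion of false links from the numbers of records with zero, one and two links. Dasylva and Goussanou \cite{dasylva,dasylva24} extended their model to finite mixtures and proved consistency. These are point estimates for a fixed linkage rule, and more recent work in that field has adopted decoys \cite{robach}. We know of no procedure, in either field, that chooses its cutoff from the data and controls the FDP in finite samples using neither decoys nor a model of the null distribution.

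Here we provide such procedures, and we determine when decoys are really needed. Our ``runner-up stepdown'' (RU-SD) proceeds like FDP-SD, except that it counts spectra with two scores above the cutoff rather than decoy wins. It controls the FDP provided high-scoring matches do not repel one another (Theorem \ref{thm:SD}). A second procedure, which estimates the null tail from the runner-ups, is also valid in finite samples. With calibrated scores it asymptotically matches an oracle's cutoff once that cutoff yields many more than $\sqrt m$ discoveries (Theorem \ref{thm:HB}), and it then finds more correct PSMs than either TDC or FDP-SD (Corollary \ref{cor:TDC}). A third procedure assumes nothing about the correct matches (Theorem \ref{thm:BB}). Roughly, it can certify level $\alpha$ when the true FDP is below $\alpha^2/2$. We show that both this price and the $\sqrt m$ threshold are unavoidable (Theorem \ref{thm:lower}).

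\section{The model}\label{sec:model}

We extend the spectrum-ID model of \cite{keich15,luo} to include second-best scores (Supplementary Section \ref{sup:notation} summarizes the notation). The candidates of spectrum $s\in\{1,\dots,m\}$, $m\ge2$, are of two kinds. The \emph{related} ones are its generating peptide, if that is in the database, and possibly others, such as lower-scoring homologs of that peptide. All remaining candidates are \emph{unrelated}.

Let $X_s\ge X'_s$ be the top two related scores, with $-\infty$ standing for a missing score, and let $Y_s>Y'_s>-\infty$ be the top two unrelated scores. We assume that all finite scores are almost surely distinct. We observe only $Z_s>Z'_s$, the two largest of these four scores, and the $s$th PSM is incorrect when $Y_s>X_s$.

Sort the pairs $(X_s,X'_s)$ by decreasing $X_s$, breaking ties at $-\infty$ at random, and separately sort the pairs $(Y_s,Y'_s)$ by decreasing $Y_s$. The \emph{pairing} is the permutation $\pi$ for which the $a$th pair of the first list and the $\pi(a)$th pair of the second list belong to the same spectrum. Our first assumption says that high related scores do not avoid high unrelated ones.

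\begin{Assumption}\label{A1}
Conditional on the two sorted lists, the probability of a pairing $\pi$ does not decrease when $\pi(a)$ and $\pi(a')$ are exchanged for some $a<a'$ with $\pi(a)>\pi(a')$.
\end{Assumption}

In the terminology of \cite{hps}, the law of $\pi$ is decreasing in transposition. Settings in which this holds include
\begin{itemize}
\item any model in which the pairs $(X_s,X'_s)$ are exchangeable given all the unrelated scores, however heterogeneous or dependent the latter are ($\pi$ is then uniform);
\item in particular, the spectrum-ID model with spectrum-specific null distributions and a common alternative, when the native spectra (those whose peptide is in the database) are chosen at random; and
\item i.i.d.\ spectra with a joint density $f(x,y)f_1(x'\mid x)f_2(y'\mid y)$, where $f$ is totally positive of order 2, so that $X_s$ and $Y_s$ are positively dependent.
\end{itemize}

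Our second assumption says that high unrelated scores do not avoid one another. For $n\in\{2,3,\dots,\infty\}$ let
\[
g_n(G)\coloneqq n\big(G^{1-1/n}-G\big),\qquad g_\infty(G)\coloneqq-G\log G,\qquad \kappa\coloneqq\tfrac12(1-1/n).
\]

\begin{Assumption}\label{A2}
The pairs $(Y_s,Y'_s)$ are independent, each $Y_s$ is continuously distributed, and for a known $n$ we have $P(Y'_s<t\le Y_s)\le g_n\big(P(Y_s<t)\big)$ for all $s$ and $t$.
\end{Assumption}

Equality holds when the unrelated scores of spectrum $s$ are $n$ independent draws from an arbitrary continuous distribution $F_s$ or, for $n=\infty$, when they form a Poisson process. The function $g_n$ is concave and decreases with $n$. Hence the assumption also allows $F_s$ to be random, and it allows any number of candidates that is at least $n$.

We call the model \emph{calibrated} if the spectra are i.i.d., $X'_s=-\infty$, $X_s$ is independent of $(Y_s,Y'_s)$, and equality holds in Assumption \ref{A2}. An example is $n$ unrelated candidates per spectrum, drawn from one unknown distribution. We need calibration only when discussing power.

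Given a cutoff $t$, call a spectrum \emph{unmatched} if $Z_s<t$, \emph{unambiguous} if $Z'_s<t\le Z_s$, and \emph{ambiguous} if $Z'_s\ge t$. Let $U(t)$, $R(t)$ and $C(t)$ be the respective counts, and let $T(t)=R(t)+C(t)$. Sort the $2m$ observed scores as $t_1>\dots>t_{2m}$ and write $C_i=C(t_i)$. Note that $C_i$ determines the other counts: $R(t_i)=i-2C_i$ and $U(t_i)=m-i+C_i$. Throughout, $0<\alpha<1/2$ and $0<\gamma<1$, and the FDP of an empty list is 0.

\section{Controlling the FDP}

\subsection{Blakely and Salmond's approach to estimating the FDP}

A simplified version of the argument of \cite{blakely} goes as follows. Fix a cutoff and classify the spectra by whether they have a related score above it, and by whether they have an unrelated score above it. Suppose for the moment that no spectrum has two such scores of the same kind. We get the table
\[
\begin{array}{c|cc}
 & Y_s<t & Y_s\ge t\\\hline
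X_s<t & U & V\\
X_s\ge t & W & C
\end{array}
\]
where $V$ and $W$ count the incorrect and the correct unambiguous PSMs. Of these two we only see the sum $R=V+W$. If the two classifications are independent then $VW\approx UC$, so $Q=V/R$ satisfies
\begin{equation}\label{eq:heur}
Q(1-Q)\approx UC/R^2 .
\end{equation}
In effect, the correctly identified spectra provide a sample of the incorrect matches.

Three things stand between \eqref{eq:heur} and FDP control. The cutoff is chosen from the data. An unknown part of $C$ comes from two scores of the same kind. Finally, the equation has two roots, so it cannot tell a list that is almost entirely right from one that is almost entirely wrong.

\subsection{RU-SD: decoy-free FDP control via stepdown}

For nonnegative integers $u,w,v,c$, let $F(u,w,v,c)$ be the one-sided p-value of Fisher's exact test for the above table. That is, it is the probability that independent uniform subsets of sizes $w+c$ and $v+c$, drawn from a set of size $u+w+v+c$, share at most $c$ elements. A list of $r$ PSMs has an FDP above $\alpha$ when at least $k(r)\coloneqq\lfloor\alpha r\rfloor+1$ of them are incorrect. We therefore fill in the unobserved cells with that borderline split:
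\[
p(u,r,c)\coloneqq F\big(u,\,r-k(r),\,k(r),\,c\big)\quad(r\ge1),\qquad p(u,0,c)\coloneqq1 .
\]
The bounds against which we compare the counts $C_i$ are
\begin{equation}\label{eq:delta}
\delta(i)\coloneqq\max\big\{c\,:\,(i-m)\vee0\le c\le i/2,\ \ p(m-i+c,\,i-2c,\,c)\le\gamma\big\},
\end{equation}
with $\delta(i)=-1$ if there is no such integer $c$. They depend only on $m$, $\alpha$ and $\gamma$.

Fix in advance a starting index $i_0$ with $\delta(i_0)\ge0$, by default the smallest one (if none exists we report nothing). RU-SD finds
\begin{equation}\label{eq:tau}
\tau\coloneqq\max\big\{i\ge i_0\,:\,C_j\le\delta(j)\text{ for }j=i_0,\dots,i\big\}
\end{equation}
and reports the PSMs that are unambiguous at the cutoff $t_\tau$. If $C_{i_0}>\delta(i_0)$ it reports nothing. A later start makes the procedure more tolerant of early ambiguous spectra.

The wrong root of \eqref{eq:heur} is ruled out by the birthday effect: many high unrelated scores cannot all fall in distinct spectra. To quantify this, let $J(x,\mu)\coloneqq x\log(x/\mu)-x+\mu$ and
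\begin{equation}\label{eq:eps}
\eps(h,c)\coloneqq\inf\Big\{e^{-J(h,\mu)}+e^{-J(c,\,\kappa\mu^2/m)}\ :\ 0<\mu<m\wedge h,\ \ \kappa\mu^2/m\ge c\Big\},
\end{equation}
with $\inf\emptyset=1$.

\begin{Theorem}\label{thm:SD}
Let $Q$ be the FDP among the discoveries of RU-SD. Under Assumption \ref{A1},
\[
P(\alpha<Q<1-\alpha)\le\gamma .
\]
If Assumption \ref{A2} holds as well, then $P(Q>\alpha)\le\gamma+\eps_0$, where $\eps_0\coloneqq\eps\big((1-\alpha)(i_0-2\delta(i_0)),\,\delta(i_0)\big)$.
\end{Theorem}

The proof is in Supplementary Section \ref{sup:SD}. As in \cite{guo,luo}, it reduces the error event to a single test, so nothing is paid for scanning the cutoffs. In those papers the relevant index is deterministic given the false nulls. Here the margins of the table are themselves random and change along the list. We therefore take the index to be a stopping time in a filtration that reveals the margins but not the cells.

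The term $\eps_0$ can be computed in advance, so it can be absorbed by slightly lowering $\gamma$. It is typically negligible. With the default start, $\delta(i_0)=0$ for large $m$. For $i\le m$ we have $p(m-i,i,0)=\prod_{j=0}^{k(i)-1}\big(1-\frac{i-k(i)}{m-j}\big)$, which tends to $e^{-A^2\alpha(1-\alpha)}$ when $i\sim A\sqrt m$. Therefore, as $m\to\infty$,
\begin{equation}\label{eq:i0}
i_0\sim\sqrt{\frac{m\log(1/\gamma)}{\alpha(1-\alpha)}},\qquad \eps_0\to\gamma^{\kappa(1-\alpha)/\alpha}.
\end{equation}
For example, with $m=18{,}000$, $n=100$ and $\alpha=\gamma=0.05$ we get $i_0=1041$, and taking $\mu=800$ in \eqref{eq:eps} gives $\eps_0<10^{-7}$.

\section{Extensions and Limitations}

\subsection{Keeping the ambiguous spectra: oracle power}

RU-SD discards the ambiguous spectra, even though many of them are correctly identified. To report every PSM above the cutoff we need to know how often an unrelated score \emph{beats} the related one, and that depends on the entire null tail. In this section we assume that the spectra are i.i.d., that $(X_s,X'_s)$ is independent of $(Y_s,Y'_s)$, and that Assumption \ref{A2} holds. Each spectrum can still have its own, randomly drawn, null distribution. Dropping the index $s$, let
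\[
\rho(t)=P(Z\ge t),\quad \rho_2(t)=P(Z'\ge t),\quad \nu(t)=P(Y\ge t,\,Y>X),\quad \Lambda(t)=-\log P(Y<t).
\]
Thus $\nu(t)/\rho(t)$ is the population proportion of incorrect PSMs above $t$.

With $e_n(x)\coloneqq n(e^{x/n}-1)$, $e_\infty(x)\coloneqq x$ and $\psi(x,r)\coloneqq1-e^{-x}-(1-r)e_n(x)$, we will see that whenever $\rho(t)<1$,
\begin{equation}\label{eq:ident}
\Lambda(t)\le-\log(1-\rho(t))\qquad\text{and}\qquad\psi\big(\Lambda(t),\rho(t)\big)\le\rho_2(t).
\end{equation}
The unobserved null tail is therefore constrained by two observable ones.

Let $\gamma_j=\gamma/(4j(j+1))$. Let $q_j^-$ and $q_j^+$ be the $\gamma_j$ and $1-\gamma_j$ quantiles of the $\operatorname{Beta}(j,m+1-j)$ distribution, with $q_0^-=0$ and $q_{m+1}^+=1$. Define the bands $\rho^-(t)=q^-_{T(t)}$, $\rho^+(t)=q^+_{T(t)+1}$ and $\rho_2^+(t)=q^+_{C(t)+1}$, and let
\begin{equation}\label{eq:Lbar}
\bar\Lambda(t)\coloneqq\max\big\{x\in[0,-\log(1-\rho^+(t))]\,:\,\psi(x,\rho^-(t))\le\rho_2^+(t)\big\},
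\end{equation}
with $\bar\Lambda(t)=\infty$ if $\rho^+(t)=1$. Finally, let
\begin{equation}\label{eq:Vbar}
\bar H(t)\coloneqq\sum_{s=1}^m\bar\Lambda(Z_s\vee t),\qquad
\bar V(t)\coloneqq\inf_{j\ge1}\frac{\bar H(t)/j+\log(1/\gamma_j)}{\log(1+1/j)} .
\end{equation}
Our ``hazard band'' procedure, RU-HB, reports all PSMs with $Z_s\ge t_i$, where $t_i$ is the lowest observed score for which $\bar V(t_i)\le\alpha T(t_i)$.

\begin{Theorem}\label{thm:HB}
(a) Under the assumptions of this section, with probability at least $1-\gamma$, simultaneously for all $t$ there are at most $\bar V(t)$ incorrect PSMs with $Z_s\ge t$. In particular, RU-HB satisfies $P(Q>\alpha)\le\gamma$.

(b) Fix $n$, and consider any sequence of calibrated models, indexed by $m$, with cutoffs $z_m$ such that
\[
\sqrt m\,\rho(z_m)\to\infty,\qquad\limsup\rho(z_m)<1,\qquad\limsup\nu(z_m)/\rho(z_m)<\alpha .
\]
If $n<\infty$, suppose also that
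\begin{equation}\label{eq:sep}
P(X<z)\le P(Y<z)^{3/(n-1)}\quad\text{for all }z\ge z_m .
\end{equation}
Then, with probability tending to 1, RU-HB reports every PSM with $Z_s\ge z_m$.
\end{Theorem}

The proof is in Supplementary Section \ref{sup:HB}. Condition \eqref{eq:sep} is mild: for large $n$ it asks only that $X$ be as likely to exceed $z$ as the best of about three random candidates. No smoothness or monotonicity of the score distributions is needed.

\subsection{Assuming nothing about the correct matches}

Assumption \ref{A1} could fail if, say, the spectra that are easy to identify also have unusually light null tails. Even then the birthday effect remains. Let
\[
B(c)\coloneqq m\wedge\min\Big\{b\in\mathbb N\,:\,\eps(b+1,c)\le\frac{\gamma}{(c+1)(c+2)}\Big\},
\]
with $\min\emptyset=\infty$. Our ``birthday bound'' procedure, RU-BB, reports all PSMs with $Z_s\ge t_i$, where $t_i$ is the lowest observed score for which $B(C_i)\le\alpha T(t_i)$.

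\begin{Theorem}\label{thm:BB}
Suppose only that Assumption \ref{A2} holds, so the related scores may depend on the unrelated ones in any way. With probability at least $1-\gamma$, simultaneously for all $t$ there are at most $B(C(t))$ incorrect PSMs with $Z_s\ge t$. In particular, RU-BB satisfies $P(Q>\alpha)\le\gamma$. Moreover, $B(c)\le(1+o(1))\sqrt{mc/\kappa}$ as $c\to\infty$, uniformly in $m\ge c$.
\end{Theorem}

The proof is in Supplementary Section \ref{sup:BB}. Roughly, RU-BB bounds the FDP by $\sqrt{2mC}/T$, whereas \eqref{eq:heur} suggests a value of order $mC/T^2$. Giving up Assumption \ref{A1} thus costs a square root.

\subsection{What no decoy-free procedure can do}

We next show that neither the $\sqrt m$ threshold nor the square root is an artifact of our methods. By a decoy-free procedure we mean any, possibly randomized, function of the spectra's target scores. It may use all of those scores rather than just the top two.

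For $\theta=\theta_m\in(0,1)$ and $\beta\in[0,1]$, let $P_\beta$ be the following calibrated model. The unrelated scores of each spectrum form a Poisson process with intensity 1 on $(-\infty,0)$ and intensity $\beta\theta$ on $(0,1)$. The score $X$ is uniform on $(0,1)$ with probability $(1-\beta)\theta$, and otherwise it is $-\infty$. This model satisfies Assumption \ref{A1}, as well as Assumption \ref{A2} for every $n$.

When $\theta$ is small, about $m\theta$ PSMs have a positive score, and a fraction of about $\beta$ of them is incorrect. Fix any sequence $\eta_m\to0$, and let $S$ be the event that the procedure reports at least a fraction $1-\eta_m$ of the positive PSMs.

\begin{Theorem}\label{thm:lower}
(a) Let $\theta=A/\sqrt m$ with $A>0$. If a decoy-free procedure satisfies $P_\beta(Q>\alpha)\le\gamma$ for all $\beta$ and $m$, then
\[
\limsup P_0(S)\le\gamma e^{A^2\alpha(1-\alpha/2)},\qquad \limsup P_0(\text{any discovery})\le\gamma e^{A^2/2}.
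\]
If $\gamma e^{A^2\alpha(1-\alpha)}>1$, then under $P_0$ RU-SD with the default start reports all but $O_P(1)$ of the positive PSMs.

(b) Let $m\theta^2\to\infty$, $m\theta^3\to0$, $0<\beta<1$ and $n=\infty$. If $\beta(2-\beta)>\alpha^2$, then $\limsup P_\beta(S)\le\gamma$ for every decoy-free procedure that controls the FDP under Assumption \ref{A2} alone. If $\beta(2-\beta)<\alpha^2$, then $P_\beta(S)\to1$ for RU-BB.
\end{Theorem}

The proof is in Supplementary Section \ref{sup:lower}. Under $P_0$ the correct PSMs are perfectly separated from the incorrect ones. Still, no decoy-free procedure can reliably report them unless there are about $\sqrt{m\log(1/\gamma)/(\alpha(1-\alpha/2))}$ of them. Apart from the adjustment for $\eps_0$, RU-SD needs more only by a factor of $\sqrt{(1-\alpha/2)/(1-\alpha)}$, which is $1.013$ at $\alpha=0.05$. By comparison, FDP-SD needs about $\log_2(1/\gamma)/\alpha$ of them regardless of $m$. Short discovery lists are where decoys are indispensable.

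\section{Application to the Spectrum-ID Model}

For long lists the comparison is reversed. Fix a calibrated model, and give each spectrum an ideal decoy score $\tilde Z_s$ that is distributed as $Y_s$ and is independent of everything else. Competition removes a PSM of score $z$ with probability $P(Y\ge z)$, whether or not it is correct. RU-HB suffers no such loss.

\begin{Corollary}\label{cor:TDC}
Suppose that $Z$ is supported on an interval on which it has a positive density and on which $\ell(z)\coloneqq P(Y>X\mid Z=z)$ is strictly decreasing. Suppose that $z^*$ satisfies $\nu(z^*)=\alpha\rho(z^*)$ and $0<\rho(z^*)<1$. If $n<\infty$, suppose that \eqref{eq:sep} holds for $z\ge z^*$. Let $w^*=(1-\alpha)\rho(z^*)$ and $\gamma\le1/2$.

Then RU-HB makes at least $m(w^*-o_P(1))$ correct discoveries. In contrast, there is a $\Delta>0$ such that TDC and FDP-SD, both at level $\alpha$, make at most $m(w^*-\Delta+o_P(1))$ correct discoveries.
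\end{Corollary}

The proof is in Supplementary Section \ref{sup:cor}. Here $mw^*$ is the expected yield of an oracle that knows all the distributions and picks the best cutoff. For small $\alpha$ the gain $\Delta$ will typically be modest. The main point is that doing without decoys entails no asymptotic loss.

The simulations in \cite{luo} use a variant of the model in which a native spectrum has 99 unrelated candidates and a foreign one has 100. With their calibrated scores Assumption \ref{A1} then holds only approximately, as does the equal-chance assumption of \cite{luo}. With their uncalibrated scores the same spectrum-specific transformation is applied to $X_s$ and $Y_s$, and we do not claim that Assumption \ref{A1} holds. Assumption \ref{A2} holds exactly in both designs with $n=99$, so Theorem \ref{thm:BB} covers both.

\section{Discussion}

We asked whether rigorous FDP control in a database search requires either decoys or a model of the null. When the number of discoveries is large compared with $\sqrt m$ it requires neither. The resulting procedures are deterministic and use only the top two scores of a single search. RU-SD amounts to sorting those scores and performing one Fisher test per score.

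Our arguments rely on the structure of a best-match problem, so they do not replace knockoffs in variable selection. They do apply, whenever our assumptions are reasonable, to other problems of that form, such as record linkage and the matching of image features, where the runner-up has long served as a heuristic reference \cite{lowe}. This structure is also why more signals help here. In contrast, when an unknown Gaussian null must be learned from one statistic per hypothesis, an oracle can be matched only if the signals are sufficiently sparse \cite{roquain}.

Our results are theoretical, and we have not evaluated the procedures on real data. Two issues deserve attention there. Homologs that score just below the generating peptide are allowed by our model, but they inflate $C$ and so cost power. Repeated spectra of the same peptide can violate our assumptions, as they can violate those of TDC.

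Two questions remain open. The first is whether a stepdown procedure that uses pointwise tests, as RU-SD does, can attain the oracle power of RU-HB. The second is how best to combine runner-ups with a small decoy database, which could serve short and long lists alike.

\section{Supplementary Material}

\subsection{Notations}\label{sup:notation}

\begin{center}\small
\begin{tabular}{cp{4.6in}}
\hline
\textbf{Variable} & \textbf{Definition}\\\hline
$X_s,X'_s$ & top two related scores of spectrum $s$ (unobserved)\\
$Y_s,Y'_s$ & top two unrelated scores (unobserved)\\
$Z_s,Z'_s$ & top two scores overall (observed)\\
$U,R,C$ & numbers of unmatched, unambiguous and ambiguous spectra at a cutoff\\
$T$ & number of PSMs at or above the cutoff, $R+C$\\
$V,W$ & numbers of incorrect and correct unambiguous PSMs\\
$n,\kappa$ & the constant in Assumption \ref{A2}, and $(1-1/n)/2$\\
$\rho,\rho_2,\Lambda$ & $P(Z\ge t)$, $P(Z'\ge t)$ and $-\log P(Y<t)$\\\hline
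\end{tabular}
\end{center}

\subsection{Proof of Theorem \ref{thm:SD}}\label{sup:SD}

We begin with some properties of Fisher's p-value. The representation in the first part is due to Altham \cite{altham}.

\begin{Lemma}\label{lem:fisher}
(i) $F(u,w,v,c)=P(\Gamma_{u+1}\Gamma_{c+1}>\Gamma_v\Gamma_w)$, where the four variables are independent, $\Gamma_a\sim\operatorname{Gamma}(a,1)$ and $\Gamma_0=0$. Hence $F$ is non-decreasing in $u$ and $c$, and non-increasing in $v$ and $w$.

(ii) $p(u,r,c)$ is non-decreasing in $u$ and $c$, and non-increasing in $r$.

(iii) If $v+w=r$ and $v\wedge w\ge k(r)$, then $F(u,w,v,c)\le p(u,r,c)$.
\end{Lemma}

\begin{proof}
(i) If $vw=0$ both sides equal 1. Otherwise, draw independent uniform samples of sizes $c+v$ and $u+w$. Let $B_1$ be the $(c+1)$th smallest value of the first sample, and let $B_2$ be the $w$th smallest value of the second. Then $B_1>B_2$ if and only if at most $c$ of the $c+w$ smallest pooled values come from the first sample, and this has probability $F(u,w,v,c)$. The odds $B_1/(1-B_1)$ and $B_2/(1-B_2)$ are independent and distributed as $\Gamma_{c+1}/\Gamma_v$ and $\Gamma_w/\Gamma_{u+1}$, which gives the identity.

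(ii) This follows from (i), because $k(r)$ and $r-k(r)$ are both non-decreasing in $r$.

(iii) We have $\Gamma_v\Gamma_w=(\Gamma_v+\Gamma_w)^2/(4\cosh^2(\xi/2))$, where $\xi=|\log(\Gamma_v/\Gamma_w)|$. The variable $\xi$ is independent of $\Gamma_v+\Gamma_w\sim\operatorname{Gamma}(r,1)$, and its density on $(0,\infty)$ is proportional to $\cosh((v-w)x/2)/\cosh^r(x/2)$. For $\lambda\ge\lambda'\ge0$ the ratio $\cosh(\lambda x)/\cosh(\lambda'x)$ is non-decreasing in $x>0$. Thus, for fixed $r$, $\xi$ stochastically increases with $|v-w|$, and $\Gamma_v\Gamma_w$ stochastically decreases. As $|v-w|\le r-2k(r)$, the claim follows from (i).
\end{proof}

By (ii), $p(m-i+c,i-2c,c)$ is non-decreasing in $c$. So, for $c$ in the range of \eqref{eq:delta}, it is at most $\gamma$ if and only if $c\le\delta(i)$.

\begin{Lemma}\label{lem:birthday}
Let $N_1(t)=\#\{s:Y_s\ge t\}$ and $N_2(t)=\#\{s:Y'_s\ge t\}$. Under Assumption \ref{A2},
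\[
P\big(\exists t\,:\,N_1(t)\ge h,\ N_2(t)\le c\big)\le\eps(h,c).
\]
\end{Lemma}

\begin{proof}
The function $\phi(G)=1-G-g_n(G)$ satisfies $\phi(1)=\phi'(1)=0$, and $\phi''(G)=2\kappa G^{-1-1/n}\ge2\kappa$ on $(0,1]$. Hence
\[
P(Y'_s\ge t)\ge\phi\big(P(Y_s<t)\big)\ge\kappa P(Y_s\ge t)^2 .
\]
Take $\mu$ as in \eqref{eq:eps}. By continuity there is a $t^*$ with $EN_1(t^*)=\mu$, and by the Cauchy--Schwarz inequality $EN_2(t^*)\ge\kappa\mu^2/m$.

If the event in question occurs with $t\ge t^*$, then $N_1(t^*)\ge h$. If it occurs with $t<t^*$, then $N_2(t^*)\le c$. Both counts are sums of independent indicators, so by Chernoff's bounds these two events have probabilities at most $e^{-J(h,\mu)}$ and $e^{-J(c,\kappa\mu^2/m)}$.
\end{proof}

We now condition on the two sorted lists, so that only the pairing is random. Let $z_1>z_2>\cdots$ be all the finite scores in those lists, including the ones that will not be observed. We refer to the cutoff $z_j$ as step $j$.

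Call a spectrum \emph{exposed} at step $j$ if $X'_s\ge z_j$ or $Y'_s\ge z_j$. Let $\mathcal G_j$ be generated by the partners, under the pairing, of all the pairs in either list whose second score is at least $z_j$. These $\sigma$-fields increase with $j$, and the following are $\mathcal G_j$-measurable:
\begin{itemize}
\item $E_j$, the number of exposed spectra;
\item $a_j$, the number of unexposed spectra with $X_s\ge z_j$; and
\item $b_j$, the number of unexposed spectra with $Y_s\ge z_j$.
\end{itemize}
Let $O_j$ be the number of unexposed spectra with $X_s\wedge Y_s\ge z_j$. At step $j$,
\begin{equation}\label{eq:cells}
W=a_j-O_j,\quad V=b_j-O_j,\quad C=E_j+O_j,\quad U=m-E_j-a_j-b_j+O_j .
\end{equation}
The number of observed scores at or above $z_j$ is $I_j\coloneqq R+2C=a_j+b_j+2E_j$. It is $\mathcal G_j$-measurable, and it increases by 0 or 1 at each step. The counts at step $j$ are those at the cutoff $t_{I_j}$. Call an integer $o\ge0$ \emph{feasible} if substituting it for $O_j$ makes all the counts in \eqref{eq:cells} nonnegative.

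\begin{Lemma}\label{lem:hyp}
Under Assumption \ref{A1}, for every feasible $o$,
\[
P(O_j\le o\mid\mathcal G_j)\le F(m-E_j-a_j-b_j+o,\ a_j-o,\ b_j-o,\ o).
\]
\end{Lemma}

\begin{proof}
An atom of $\mathcal G_j$ consists of all the bijections between the $m-E_j$ remaining pairs of each list. Let $\Pi_o$ be the set of those bijections with $O_j=o$. Under the uniform law on the atom the claim holds with equality. It therefore suffices to show that the average probability of a pairing in $\Pi_o$ is non-decreasing in $o$, as this gives a monotone likelihood ratio.

Let $o$ and $o+1$ be feasible. Given a pairing in $\Pi_o$, choose an unexposed spectrum with $X_s\ge z_j>Y_s$ and one with $Y_{s'}\ge z_j>X_{s'}$, and exchange their unrelated pairs. The result lies in $\Pi_{o+1}$, and by Assumption \ref{A1} it is at least as probable. Each element of $\Pi_o$ admits $(a_j-o)(b_j-o)>0$ such exchanges, and each element of $\Pi_{o+1}$ is the result of exactly $(o+1)(m-E_j-a_j-b_j+o+1)$ of them. Averaging over all the exchanges proves the claim.
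\end{proof}

Let $o_j$ be the largest feasible $o$ with $E_j+o\le\delta(I_j)$, if there is one. Let $w_j,v_j,u_j$ be the values of $W,V,U$ obtained by substituting $o_j$ for $O_j$ in \eqref{eq:cells}, and let $r_j=v_j+w_j$. Then
\begin{equation}\label{eq:pass}
p(u_j,r_j,E_j+o_j)\le\gamma,
\end{equation}
and in particular $r_j>0$. Call step $j$ \emph{critical} if $I_j\ge i_0$, $o_j$ exists, and $\alpha<v_j/r_j<1-\alpha$. This is a $\mathcal G_j$-measurable property, so the first critical step, $\sigma$, is a stopping time.

At a critical step $v_j\wedge w_j\ge k(r_j)$. Hence Lemmas \ref{lem:hyp} and \ref{lem:fisher} together with \eqref{eq:pass} give
\[
P(O_j\le o_j\mid\mathcal G_j)\le F(u_j,w_j,v_j,o_j)\le F(u_j,w_j,v_j,E_j+o_j)\le p(u_j,r_j,E_j+o_j)\le\gamma .
\]
Summing over the events $\{\sigma=j\}$, we find that $\mathcal B\coloneqq\{\sigma<\infty,\ O_\sigma\le o_\sigma\}$ has probability at most $\gamma$.

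Suppose that RU-SD makes discoveries. Let $j_0$ and $j_1$ be the first steps with $I_j=i_0$ and $I_j=\tau$, respectively. By \eqref{eq:tau}, for every $j\in[j_0,j_1]$ the value $o_j$ exists and $O_j\le o_j$. Since no step before $j_0$ is critical,
\begin{equation}\label{eq:implyB}
\text{if some step in $[j_0,j_1]$ is critical, then $\mathcal B$ occurs.}
\end{equation}

We claim that $O_{j_1}=o_{j_1}$. Let $(U,R,C)$ be the counts at index $\tau$. We have $\tau<2m$ because $R(t_{2m})=0$. The counts at index $\tau+1$ are either $(U-1,R+1,C)$ or $(U,R-1,C+1)$, and their value of $p$ exceeds $\gamma$. If $O_{j_1}+1$ is feasible, then it corresponds to the counts $(U+1,R-2,C+1)$. By Lemma \ref{lem:fisher}(ii) their value of $p$ is at least as large, so it exceeds $\gamma$ too. This proves the claim.

It follows that $Q=v_{j_1}/r_{j_1}$. If $\alpha<Q<1-\alpha$, then step $j_1$ is critical and $\mathcal B$ occurs. This establishes the first statement of the theorem.

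For the second statement, suppose that $Q\ge1-\alpha$ and that $\mathcal B$ does not occur. By \eqref{eq:implyB} no step in $[j_0,j_1]$ is critical. The difference $v_j-w_j=b_j-a_j$ equals $V-W$ at step $j$, and it changes by at most 1 per step because each step adds a single score. It is positive at $j_1$. It cannot vanish in $[j_0,j_1]$, since $v_j/r_j=1/2$ would make that step critical. Hence it is positive at $j_0$. As $j_0$ is not critical,
\[
N_1(z_{j_0})\ge v_{j_0}\ge(1-\alpha)r_{j_0}=(1-\alpha)\big(i_0-2(E_{j_0}+o_{j_0})\big)\ge(1-\alpha)\big(i_0-2\delta(i_0)\big).
\]
At the same time $N_2(z_{j_0})\le E_{j_0}\le\delta(i_0)$. By Lemma \ref{lem:birthday} the unconditional probability of this is at most $\eps_0$. Therefore $P(Q>\alpha)\le P(\mathcal B)+\eps_0\le\gamma+\eps_0$. \qed

\subsection{Proof of Theorem \ref{thm:HB}}\label{sup:HB}

We first verify \eqref{eq:ident}. By independence $1-\rho(t)=P(X<t)e^{-\Lambda(t)}$, which gives the first inequality. Next,
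\[
\{Z'\ge t\}\supseteq\{Y\ge t\}\setminus\{X<t,\ Y'<t\le Y\}.
\]
Since $g_n(e^{-x})=e^{-x}e_n(x)$, Assumption \ref{A2} bounds the probability of the removed event by $(1-\rho(t))e_n(\Lambda(t))$. This gives the second inequality, and it is an equality in a calibrated model.

\medskip\noindent\emph{Part (a).} As there are no ties, $Z$ and $Z'$ are continuously distributed. If $Z_{(j)}$ is the $j$th largest of the $Z_s$, then $\rho(Z_{(j)})\sim\operatorname{Beta}(j,m+1-j)$. Moreover, $T(t)=j$ implies $\rho(Z_{(j)})\le\rho(t)\le\rho(Z_{(j+1)})$, where the undefined ends are read as 0 and 1. The same holds for $\rho_2$ and the $Z'_s$. Because $\sum_j\gamma_j\le\gamma/4$, with probability at least $1-3\gamma/4$ we have $\rho^-\le\rho\le\rho^+$ and $\rho_2\le\rho_2^+$ everywhere. Since $\psi(x,r)$ is non-decreasing in $r$, on this event \eqref{eq:ident} gives $\Lambda\le\bar\Lambda$ everywhere.

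The variables $\zeta_s=\Lambda(Y_s)$ are i.i.d.\ $\operatorname{Exp}(1)$, and they are independent of the $\xi_s=\Lambda(X_s)\in[0,\infty]$. For $x\ge0$ let
\[
N(x)=\#\{s:\zeta_s\le x\wedge\xi_s\},\qquad H(x)=\sum_s\zeta_s\wedge\xi_s\wedge x .
\]
As $\Lambda$ is non-increasing, there are at most $N(\Lambda(t))$ incorrect PSMs with $Z_s\ge t$, and $H(\Lambda(t))=\sum_s\Lambda(Z_s\vee t)$.

Given the $\xi_s$, the process $(1+\lambda)^{N(x)}e^{-\lambda H(x)}$ is the likelihood ratio of rate $1+\lambda$ against rate 1, when each $\zeta_s$ is censored at $x\wedge\xi_s$. It is therefore a nonnegative martingale with mean 1. Apply Ville's inequality with $\lambda=1/j$ at level $\gamma_j$. With probability at least $1-\gamma/4$,
\[
N(x)\log(1+1/j)\le H(x)/j+\log(1/\gamma_j)\quad\text{for all $x$ and all $j\ge1$}.
\]
Combined with $\Lambda\le\bar\Lambda$, this proves (a).

\medskip\noindent\emph{Part (b).} We need to know that \eqref{eq:ident} can be inverted stably.

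\begin{Lemma}\label{lem:sep}
Let $x,y\ge0$ and $1-r=e^{-x-y}$. If $n<\infty$, suppose that $x\le(n-1)y/3$. Then for $0\le d\le y$,
\[
\psi(x+d,r)-\psi(x,r)\ge(1-r)d^2/12 .
\]
\end{Lemma}

\begin{proof}
The left side equals $(1-r)\big[e^{y-d}(e^d-1)-e^{x/n}e_n(d)\big]$. The inequality $\sinh(d/2)\ge n\sinh(d/(2n))$, or its limit if $n=\infty$, gives $e^d-1\ge e^{d/2-d/(2n)}e_n(d)$. So the bracket is at least $e^{x/n}e_n(d)(e^D-1)$, where
\[
D=y-\frac d2-\frac d{2n}-\frac xn\ \ge\ \frac{y}{6}\Big(1-\frac1n\Big)\ \ge\ \frac d{12}.
\]
Now use $e_n(d)\ge d$ and $e^D-1\ge D$.
\end{proof}

Write $r_m=\rho(z_m)$. All the estimates below are uniform in $z\ge z_m$. Because $\limsup r_m<1$, we have $\Lambda(z)\le-\log(1-\rho(z))=O(r_m)$. Because $\psi(x,r)\le rx$, we also have $\rho_2(z)=O(r_m^2)$.

If $G_m$ is the empirical CDF of $m$ uniform variables and $a$ is bounded away from 1, then $\sup_{u\le a}|G_m(u)-u|=O_P(\sqrt{a/m})$. This follows from Doob's inequality for the martingale $(G_m(u)-u)/(1-u)$. As $\sqrt m\,r_m\to\infty$, we obtain
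\[
T(z)/m=\rho(z)+o_P(r_m),\qquad C(z)/m=\rho_2(z)+o_P(r_m^2).
\]

Recall that $P(\operatorname{Beta}(j,m+1-j)\le x)=P(\operatorname{Bin}(m,x)\ge j)$. Chernoff's bounds decay exponentially in $j$, while $\gamma_j$ decays only polynomially. Hence for every $\eta>0$ there is a $K=K(\eta,\gamma)$ such that
\[
mq_j^-\ge(1-\eta)j-K,\qquad mq_{j+1}^+\le(1+\eta)j+K\qquad\text{for all }0\le j\le m .
\]
Since $1/m=o(r_m^2)$, it follows that
\begin{equation}\label{eq:bands}
\rho^-(z)\ge\rho(z)-o_P(r_m),\quad\rho^+(z)\le\rho(z)+o_P(r_m),\quad\rho_2^+(z)\le\rho_2(z)+o_P(r_m^2).
\end{equation}

Put $x=\Lambda(z)$, $y=-\log P(X<z)$, $r=\rho(z)$ and $\bar x=\bar\Lambda(z)$, so that $\rho_2(z)=\psi(x,r)$. By \eqref{eq:Lbar} and \eqref{eq:bands}, $\bar x\le x+y+o_P(r_m)$, and
\[
\psi(\bar x,r)=\psi(\bar x,\rho^-(z))+(r-\rho^-(z))\,e_n(\bar x)\le\psi(x,r)+o_P(r_m^2).
\]
Let $\hat x=\bar x\wedge(x+y)$, so $\bar x-\hat x=o_P(r_m)$. The derivative of $\psi(\cdot,r)$ at $x'$ is $e^{-x'}-(1-r)e^{x'/n}$, which is $O(r_m)$ when $x'=O(r_m)$. Therefore $\psi(\hat x,r)\le\psi(x,r)+o_P(r_m^2)$ as well. Condition \eqref{eq:sep} says that $x\le(n-1)y/3$, so Lemma \ref{lem:sep} gives $(\hat x-x)\vee0=o_P(r_m)$. Thus $\bar\Lambda(z)\le\Lambda(z)+o_P(r_m)$, and
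\[
\bar H(z_m)\le\sum_s\Lambda(Z_s\vee z_m)+o_P(mr_m).
\]

The summands are i.i.d.\ and bounded by $\Lambda(z_m)=O(r_m)$. Since $E(\zeta\wedge a)=P(\zeta\le a)$ for every $a\ge0$, their mean is $P(\zeta\le\Lambda(z_m)\wedge\xi)=\nu(z_m)$. Hence $\bar H(z_m)\le m\nu(z_m)+o_P(mr_m)$. Taking $j$ large but fixed in \eqref{eq:Vbar}, and using $T(z_m)=mr_m(1+o_P(1))$, we conclude that $\bar V(z_m)\le\alpha T(z_m)$ with probability tending to 1. Neither side changes if $z_m$ is replaced by the smallest observed score that is at least $z_m$. So RU-HB reports every PSM with $Z_s\ge z_m$. \qed

\subsection{Proof of Theorem \ref{thm:BB}}\label{sup:BB}

There are at most $N_1(t)$ incorrect PSMs with $Z_s\ge t$, and $N_2(t)\le C(t)$. If the claimed bound fails at some $t$ with $C(t)=c$, then $B(c)<m$, $N_1(t)\ge B(c)+1$ and $N_2(t)\le c$. By Lemma \ref{lem:birthday} this has probability at most $\gamma/((c+1)(c+2))$, and these terms sum to at most $\gamma$.

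For the last statement fix $\eta>0$ and let $\mu=(1+\eta)\sqrt{mc/\kappa}$, so that $\mu\ge c$. If $\mu\ge m$ then $B(c)\le\mu$. Otherwise use this $\mu$ in \eqref{eq:eps}, with $h=\lceil(1+\eta)\mu\rceil$. Both exponents are then at least $c$ times a positive constant that depends only on $\eta$. Hence $B(c)\le(1+\eta)\mu$ for all large $c$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sup:lower}

Let $M_s$ be the number of positive scores of spectrum $s$. Given the $M_s$, the positive scores are i.i.d.\ uniform, and the negative scores form independent unit Poisson processes. This holds for every $\beta$, so likelihood ratios and total variation distances depend only on the laws of the $M_s$. We have
\begin{gather*}
P_\beta(M_s=0)=(1-(1-\beta)\theta)e^{-\beta\theta},\qquad P_\beta(M_s=1)=\theta(1-\beta(1-\beta)\theta)e^{-\beta\theta},\\
P_\beta(M_s=2)=\tfrac12\beta(2-\beta)\theta^2+O(\theta^3),\qquad P_\beta(M_s\ge3)=O(\theta^3).
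\end{gather*}
Under $P_\beta$ all the correct PSMs are positive, and their fraction among the positive PSMs tends to $1-\beta$ in probability. Hence $Q\ge\beta-o_P(1)$ on $S$.

\medskip\noindent\emph{Part (a).} Under $P_0$ every $M_s$ is 0 or 1, and $M\coloneqq\sum_sM_s=(A+o_P(1))\sqrt m$. On the support of $P_0$, the likelihood ratio $L$ of $P_\beta$ to $P_0$ satisfies
\[
\log L=(m-M)\big[\tfrac12\beta(2-\beta)\theta^2+O(\theta^3)\big]-M\big[\beta(2-\beta)\theta+O(\theta^2)\big]\ \to\ -A^2\beta(1-\beta/2)
\]
in $P_0$-probability. So for any observable event $\mathcal E$,
\[
P_\beta(\mathcal E)\ge E_0(L1_{\mathcal E})\ge e^{-A^2\beta(1-\beta/2)}P_0(\mathcal E)-o(1).
\]
For $\beta>\alpha$, validity implies $P_\beta(S)\le\gamma+o(1)$, and letting $\beta\downarrow\alpha$ gives the first bound. Under $P_1$ every discovery is false, which gives the second.

Now suppose that $\gamma e^{A^2\alpha(1-\alpha)}>1$. By \eqref{eq:i0}, $M\ge i_0$ with probability tending to 1. For $i_0\le i\le M$ we have $C_i=0$, and $\delta(i)\ge0$ by Lemma \ref{lem:fisher}(ii). Hence $\tau\ge M$, and a positive PSM is lost only if it is ambiguous at $t_\tau$.

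Fix $K>0$ and consider the cutoff $-K/\sqrt m$. There $R=(A+K+o_P(1))\sqrt m$, and $C$ converges in law to a Poisson variable with mean $AK+K^2/2$. The hypergeometric law that defines $p(U,R,C)$ converges to a Poisson law with mean $\alpha(1-\alpha)(A+K)^2\le(A+K)^2/4$. By Chebyshev's inequality, the limiting probability that $p(U,R,C)\le\gamma$ therefore tends to 0 as $K\to\infty$. When this test fails, $C_\tau\le C(-K/\sqrt m)$. Thus $C_\tau=O_P(1)$.

\medskip\noindent\emph{Part (b).} Let $\beta'=\sqrt{\beta(2-\beta)}<1$. Define a model $P'$ with i.i.d.\ spectra and the same negative scores as before. With probability $\omega$, $X$ is uniform on $(0,1)$ and there are no positive unrelated scores. Otherwise $X=-\infty$ and the unrelated scores have intensity $\beta'\theta$ on $(0,1)$. The unrelated scores are a mixture of Poisson processes, so Assumption \ref{A2} holds.

Choose $\omega=(1-\beta')\theta+O(\theta^2)$ so that $P'(M_s=1)=P_\beta(M_s=1)$. Then $P'(M_s=2)=\beta'^2\theta^2/2+O(\theta^3)$ and $P'(M_s\ge3)=O(\theta^3)$. The two laws of $M_s$ thus differ by $O(\theta^3)$. Given the $M_s$, the scores have the same law in both models. Hence the total variation distance between the two laws of the data is $O(m\theta^3)\to0$. Under $P'$ we have $Q\ge\beta'-o_P(1)$ on $S$. So if $\beta'>\alpha$, then $P_\beta(S)\le P'(S)+o(1)\le\gamma+o(1)$.

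Finally, under $P_\beta$ we have $T(0)=m\theta(1+o_P(1))$ and $C(0)=\tfrac12m\beta'^2\theta^2(1+o_P(1))\to\infty$. By Theorem \ref{thm:BB} with $\kappa=1/2$, $B(C(0))/T(0)\le\beta'+o_P(1)$. So if $\beta'<\alpha$, RU-BB reports all the positive PSMs with probability tending to 1. \qed

\subsection{Proof of Corollary \ref{cor:TDC}}\label{sup:cor}

For $z$ slightly above $z^*$ we have $\nu(z)/\rho(z)<\alpha$, so Theorem \ref{thm:HB}(b) applies with $z_m=z$. Letting $z\downarrow z^*$ gives the claim for RU-HB.

Let $\ell^*=\ell(z^*)$, which lies in $(\alpha,1]$, and let $f^*(z)=1_{\{z\ge z^*\}}$. A PSM with score $z$ is a target win above the cutoff $t$ with probability $f_t(z)=P(Y<z)1_{\{z\ge t\}}$, whether or not it is correct. So the probabilities of a correct and of an incorrect target win above $t$ are $w_t=E[f_t(Z)(1-\ell(Z))]$ and $v_t=E[f_t(Z)\ell(Z)]$.

The product $(f^*-f_t)(\ell^*-\ell)$ is nonnegative everywhere. Hence, for every $t$,
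\[
E\big[(f^*-f_t)(Z)\,(\ell^*-\ell(Z))\big]\ \ge\ \Delta\coloneqq E\big[f^*(Z)\,(1-e^{-\Lambda(Z)})\,(\ell^*-\ell(Z))\big].
\]
Here $\Delta>0$, because $\ell$ is strictly decreasing, and so both $\ell$ and $\Lambda$ are positive in the interior of the support of $Z$. Now use the identity $(1-\alpha)(\ell^*-\ell)=(\ell^*-\alpha)(1-\ell)-(1-\ell^*)(\ell-\alpha)$, together with $E[f^*(Z)(\ell(Z)-\alpha)]=0$, to obtain
\begin{equation}\label{eq:NP}
(1-\alpha)\Delta\le(\ell^*-\alpha)(w^*-w_t)+(1-\ell^*)\big(v_t-\alpha(v_t+w_t)\big).
\end{equation}

By the symmetry of $Y$ and $\tilde Z$, the probability of a decoy win above $t$ is also $v_t$. By the Glivenko--Cantelli theorem, the empirical frequencies of decoy wins and of correct and incorrect target wins converge uniformly in $t$. When TDC makes discoveries, its number of decoy wins is at most $\alpha$ times its number of target wins. The same holds for FDP-SD with $\gamma\le1/2$, because its criterion $P(\operatorname{Bin}(k+d,1/2)\le d)\le\gamma$ forces $d\le k-1$, where $d$ is the number of decoy wins and $k-1$ is the integer part of $\alpha$ times the number of target wins.

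Thus, at the cutoff of either procedure, $v_t-\alpha(v_t+w_t)\le o_P(1)$. Since $0<\ell^*-\alpha\le1-\alpha$, \eqref{eq:NP} then gives $w_t\le w^*-\Delta+o_P(1)$. \qed

\begin{thebibliography}{99}\small

\bibitem{altham} P.~M.~E. Altham. Exact Bayesian analysis of a $2\times2$ contingency table, and Fisher's ``exact'' significance test. \emph{J. R. Stat. Soc. B}, 31, 1969.

\bibitem{barber} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43, 2015.

\bibitem{blakely} T. Blakely and C. Salmond. Probabilistic record linkage and a method to calculate the positive predictive value. \emph{Int. J. Epidemiol.}, 31, 2002.

\bibitem{coute} Y. Cout\'e, C. Bruley, and T. Burger. Beyond target-decoy competition: stable validation of peptide and protein identifications in mass spectrometry-based discovery proteomics. \emph{Anal. Chem.}, 92, 2020.

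\bibitem{dasylva} A. Dasylva and A. Goussanou. On the consistent estimation of linkage errors without training data. \emph{Jpn. J. Stat. Data Sci.}, 5, 2022.

\bibitem{dasylva24} A. Dasylva, A. Goussanou, and C.-O. Nambeu. Models of linkage error for capture-recapture estimation without clerical reviews. arXiv:2403.11438, 2024.

\bibitem{ebadi} A. Ebadi, D. Luo, J. Freestone, W.~S. Noble, and U. Keich. Bounding the FDP in competition-based control of the FDR. arXiv:2302.11837, 2023.

\bibitem{elias} J.~E. Elias and S.~P. Gygi. Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry. \emph{Nat. Methods}, 4, 2007.

\bibitem{guo} W. Guo and J.~P. Romano. A generalized Sidak-Holm procedure and control of generalized error rates under independence. \emph{Stat. Appl. Genet. Mol. Biol.}, 6, 2007.

\bibitem{he} K. He, Y. Fu, et al. A theoretical foundation of the target-decoy search strategy for false discovery rate control in proteomics. arXiv:1501.00537, 2015.

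\bibitem{hps} M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. \emph{Ann. Statist.}, 5, 1977.

\bibitem{kr} E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.}, 48, 2020.

\bibitem{keich15} U. Keich, A. Kertesz-Farkas, and W.~S. Noble. Improved false discovery rate estimation procedure for shotgun proteomics. \emph{J. Proteome Res.}, 14, 2015.

\bibitem{keller} A. Keller, A.~I. Nesvizhskii, E. Kolker, and R. Aebersold. Empirical statistical model to estimate the accuracy of peptide identifications made by MS/MS and database search. \emph{Anal. Chem.}, 74, 2002.

\bibitem{kim} S. Kim, N. Gupta, and P.~A. Pevzner. Spectral probabilities and generating functions of tandem mass spectra: a strike against decoy databases. \emph{J. Proteome Res.}, 7, 2008.

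\bibitem{lowe} D.~G. Lowe. Distinctive image features from scale-invariant keypoints. \emph{Int. J. Comput. Vis.}, 60, 2004.

\bibitem{luo} D. Luo, A. Ebadi, K. Emery, Y. He, W.~S. Noble, and U. Keich. Competition-based control of the false discovery proportion. arXiv:2011.11939, 2020.

\bibitem{madej} D. Madej and H. Lam. Modeling lower-order statistics to enable decoy-free FDR estimation in proteomics. \emph{J. Proteome Res.}, 22, 2023.

\bibitem{peng} Y. Peng, S. Jain, Y.~F. Li, M. Gregu\v{s}, A.~R. Ivanov, O. Vitek, and P. Radivojac. New mixture models for decoy-free false discovery rate estimation in mass spectrometry proteomics. \emph{Bioinformatics}, 36, 2020.

\bibitem{robach} K. Robach, M.~H. Hof, and M.~A. van de Wiel. False discovery estimation in record linkage. arXiv:2503.20627, 2025.

\bibitem{roquain} E. Roquain and N. Verzelen. False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.}, 50, 2022.

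\end{thebibliography}

\end{document}
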